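\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Alph{theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Gradient Imbalance and Distribution Shift in DPO:\\
A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct Preference Optimization (DPO) is sensitive to distribution shift. Ma et al.\ (2025) explain this by comparing its update weight $w$ with the weight $wp$ associated with a balanced loss, where $p$ is the policy. Their distribution-shift theorem says that the local extrema of $w$ lie outside the interval between the modes of the policy and the reward, and that each has a local extremum of $wp$ between it and the policy mode. We give a proof of a few lines, using the product rule and the extreme value theorem, with their decay hypotheses weakened to unimodality. The first assertion is obtained in full. The second is false as stated: we give a counterexample, and prove the assertion under a sign condition that is necessary and sufficient at the nearest extremum. This condition is weaker than the one used without justification in the original proof. We also derive the underlying update formula and shorten the proofs of two companion inequalities.
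\end{abstract}

\section{Introduction}

Language models are commonly aligned using pairwise human preferences. DPO \citep{rafailov} trains the policy on such pairs without a separate reward model, but it can perform worse than reward-based training when the data and the policy are mismatched \citep{xu}.

\citet{ma} attribute this to the unequal gradients that DPO assigns to the winning and the losing probability. They reduce the comparison between DPO and a balanced loss to a comparison between two functions of the response, $w$ and $wp$. Their Theorem~3, which we take as their main theorem, concerns a policy with mode $\mu_p$ and a reward with mode $\mu_q>\mu_p$. It makes three claims:
\begin{enumerate}
\item \textbf{Overshoot:} every local extremum $y^*$ of $w$ lies outside $[\mu_p,\mu_q]$.
\item \textbf{Comparison on the Right:} if $y^*>\mu_q$, then $wp$ has a local extremum in $(\mu_p,y^*)$.
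\item \textbf{Comparison on the Left:} if $y^*<\mu_p$, then $wp$ has a local extremum in $(y^*,\mu_p)$.
\end{enumerate}
The third claim is printed with the hypothesis $y^*>\mu_q$, which makes its interval empty. We have restored the hypothesis that its proof addresses.

The original proof introduces two decay-rate functions, expands $(wp)'$ as a sum with four terms per response, and studies an auxiliary function at the nearest extremum of $w$. Along the way it asserts that $w(\mu_p)<0<w(\mu_q)$. These inequalities do not follow from the hypotheses, and \emph{the second and third claims can fail}. No proof of the unrestricted statement is therefore possible, and what we prove is a sharp corrected statement.

Our contributions are the following. Numbered theorems always refer to \citet{ma}, and lettered theorems to this paper.
\begin{enumerate}
\item \textbf{A Short Proof:} Theorem~\ref{thm:main} proves the first claim, and the other two under a sign condition, by evaluating $w'p+wp'$ at two points. One summand vanishes at each point. No decay rate is needed.
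\item \textbf{Sharpness:} the sign condition is necessary at the nearest extremum, and it can fail under the original hypotheses. It always holds on at least one side, and it holds on both sides in the three uniform-sampling simulations of \citet{ma}.
\item \textbf{Supporting Results:} we derive the update formula of their Theorem~2 with a missing centering term restored. We also prove their Theorems~4 and~7 without the double integrals of the original arguments.
\end{enumerate}

\section{Related Works}

Two lines of work are relevant: 1) studies of gradient imbalance, and 2) studies of softmax training dynamics.

In the first line, \citet{feng} compute the ratio of the two DPO gradients, and \citet{chen} equalize them with stop-gradient coefficients. The closest work is \citet{ma}, whose argument is the only earlier one we know for the distribution-shift theorem. The idea of locating extrema by the signs of derivatives is theirs, and our proof of the first claim is their sign argument without the rate functions. For the other claims, we leave $w$ unexpanded, use $\mu_p$ as the base point on both sides, and replace the nearest extremum by a maximizer or minimizer over an interval.

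In the second line, \citet{ren} decompose the first-order effect of a fine-tuning step, and \citet{shi} write the population DPO gradient as a sum of differences of sigmoids, which is \eqref{eq:w} below. The probability-times-advantage form of the softmax gradient is standard in policy gradient methods; see, for example, \citet{hennes}. Our derivation of the update formula is this standard calculation, and we claim no new technique for it.

\section{Preliminaries}

\subsection{Formulation}

Fix a prompt and a finite set $\A=\{y_1,\dots,y_n\}$ of $n\ge2$ responses. The policy is $p_i=e^{s_i}/\sum_je^{s_j}$, with logits $s_i$ depending smoothly on a parameter $\theta$. Let $\sigma(t)=1/(1+e^{-t})$. A sample whose winner and loser have probabilities $p_+$ and $p_-$ contributes $-\log\kappa$ to the total loss $\mathcal L$, where $\kappa=\sigma(f(p_+,p_-))$.

For DPO at temperature one, $f$ is $\log(p_+/p_-)$ minus the same expression for the reference policy. We call a loss \emph{balanced} if $\partial f/\partial p_+=-\partial f/\partial p_-=C$ on every sample, for one constant $C$. \citet{ma} define balance in expectation, but their update formulas use such a constant. Put
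\[
w_i=\sum_{\text{samples containing }y_i}\tau\,(1-\kappa),
\]
where $\tau=1$ if $y_i$ wins the sample and $\tau=-1$ if it loses.

The detailed analysis concerns DPO with uniform sampling, so each pair is counted once. The labels follow the model of \citet{bt} with utilities $q_i=e^{r^*(y_i)}$, where $r^*$ is the true reward. As is implicit in \citet{ma}, the reference policy is uniform and $w_i$ is averaged over the labels. With $Q=q_i/(q_i+q_j)$ and $P=p_i/(p_i+p_j)$, the pair $\{y_i,y_j\}$ contributes $Q(1-P)-(1-Q)P=Q-P$. Hence
\begin{equation}\label{eq:ab}
w_i=\beta_i-\alpha_i,\qquad
\alpha_i=\sum_{j\ne i}\frac{p_i}{p_i+p_j},\qquad
\beta_i=\sum_{j\ne i}\frac{q_i}{q_i+q_j}.
\end{equation}

To discuss extrema, let $\A\subset\mathbb R$, and let $p_i=p(y_i)$ and $q_i=q(y_i)$ for functions $p,q:\mathbb R\to(0,\infty)$. As in the original proof, one response varies over the real line while those it is compared with stay fixed:
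\begin{equation}\label{eq:w}
w(y)=\sum_{j=1}^n\left(\frac{q(y)}{q(y)+q_j}-\frac{p(y)}{p(y)+p_j}\right).
\end{equation}
The term $j=i$ vanishes at $y=y_i$, so $w(y_i)=w_i$.

\subsection{Assumptions}

\begin{assumption}\label{as:gram}
At the current parameter, $\langle\nabla_\theta s_i,\nabla_\theta s_j\rangle=g^2\delta_{ij}$.
\end{assumption}

\begin{assumption}\label{as:shape}
The functions $p$ and $q$ are differentiable. There are $\mu_p<\mu_q$ such that $p'(y)$ has the sign of $\mu_p-y$ and $q'(y)$ has the sign of $\mu_q-y$.
\end{assumption}

Assumption~\ref{as:gram} is the exact form of the two modelling assumptions of \citet{ma}. We use it only for the update formula.

Assumption~\ref{as:shape} is weaker than their hypotheses of super-exponential decay of $p$ and super-linear decay of $r^*$. Their proof takes these to mean that $(\log p)'$ and $(\log q)'$ are strictly decreasing and vanish at $\mu_p$ and $\mu_q$, respectively.

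\section{Theory}

We first show where $w$ and $wp$ come from, and then compare them. All proofs are in Appendix~\ref{app}, and none relies on a result of \citet{ma}.

\subsection{General Analysis}

Let $\eta$ be the learning rate, $\gamma=\eta g^2$, and $m=\sum_jp_jw_j$.

\begin{theorem}\label{thm:update}
Under Assumption~\ref{as:gram}, a gradient step on $\mathcal L$ gives, for any dataset,
\[
\Delta p_i=\gamma p_i\Big(u_i-\sum_jp_ju_j\Big)+O(\eta^2),
\]
where $u_i=w_i$ for DPO and $u_i=Cp_i(w_i-m)$ for a balanced loss. If the softmax denominator is held constant in backpropagation, a balanced loss has $u_i=Cp_iw_i$ instead.
\end{theorem}

The choices $u_i=w_i$ and $u_i=Cp_iw_i$ give the two formulas of Theorem~2. With the full gradient, small probabilities do not justify dropping $m$; Appendix~\ref{app:center} gives an example.

\subsection{Detailed Analysis}

\subsubsection{Distribution Shift}

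\begin{theorem}[Main theorem]\label{thm:main}
Let $w$ be given by \eqref{eq:w}, and let Assumption~\ref{as:shape} hold.
\begin{itemize}
\item[(a)] We have $w'>0$ on $[\mu_p,\mu_q]$. Thus every local extremum $y^*$ of $w$ satisfies $y^*>\mu_q$ or $y^*<\mu_p$.
\item[(b)] If $y^*>\mu_q$ is a local extremum of $w$, and $w$ is positive somewhere on $[\mu_p,y^*]$, then $wp$ has a local maximum in $(\mu_p,y^*)$.
\item[(c)] If $y^*<\mu_p$ is a local extremum of $w$, and $w$ is negative somewhere on $[y^*,\mu_p]$, then $wp$ has a local minimum in $(y^*,\mu_p)$.
\end{itemize}
\end{theorem}

The reason for (b) is as follows. At $\mu_p$, the factor $p$ is stationary and $w$ is rising, so $wp$ is rising. At a positive peak of $w$ further right, $w$ is stationary and $p$ is falling, so $wp$ is falling. The product must peak in between.

The proof is unchanged if a constant is subtracted from $w$. Theorem~\ref{thm:main} therefore also holds with $w-m$ in place of $w$ throughout, which covers the centered weight of Theorem~\ref{thm:update}.

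\begin{corollary}\label{cor}
Under Assumption~\ref{as:shape}, the sign conditions hold in the following cases.
\begin{itemize}
\item[(i)] The condition in (b) holds for all $y^*$ if $w(\mu_q)>0$, and the condition in (c) holds for all $y^*$ if $w(\mu_p)<0$. At least one of these two inequalities is always true.
\item[(ii)] If $\mu_p,\mu_q\in\A$, the condition in (b) holds when $y^*$ is a global maximizer of $w$, and the condition in (c) holds when $y^*$ is a global minimizer.
\item[(iii)] Both inequalities in (i) hold in the uniform-sampling simulations of \citet{ma}. There $\A=\{0,\dots,99\}$, the functions $p,q$ are Gaussian with variance $100$, and $(\mu_p,\mu_q)$ is $(45,55)$, $(30,70)$ or $(48,52)$.
\end{itemize}
\end{corollary}

By (i), Theorem~\ref{thm:main} covers every case in which the inequalities asserted in the original proof are true. The next two results show that its sign conditions cannot be removed.

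\begin{proposition}\label{prop:sharp}
Under Assumption~\ref{as:shape}, let $y^*$ be a local extremum of $w$ with no other local extremum between it and $\mu_p$. If the relevant sign condition of Theorem~\ref{thm:main} fails, then $wp$ is strictly increasing on the interval with endpoints $\mu_p$ and $y^*$. In particular, it has no local extremum inside that interval.
\end{proposition}

\begin{proposition}\label{prop:counter}
Let $\A=\{k/N:k\in\mathbb Z,\ |k|\le N\}$, $p(y)\propto e^{-Ky^4}$ and $r^*(y)=-(y-1/N)^2$. For a suitable $K>0$ and all large $N$, the function $w$ has a local extremum $y^*>\mu_q$ such that $wp$ has no local extremum in $(\mu_p,y^*)$. Exchanging $p$ and $q$ and reflecting the line gives the corresponding failure on the left.
\end{proposition}

These examples satisfy the original decay hypotheses. Their responses are equally spaced, and both modes are among the responses.

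\subsubsection{Data Quality}

\citet{ma} base two further results on their Lemmas~3 and~4, each proved by a chain of eleven steps involving double integrals. We keep their opening step, the comparison with an independent copy. Chebyshev's association inequality then replaces the integrals.

\begin{lemma}\label{lem}
Let $F$ and $G$ be bounded, nonnegative, nondecreasing functions of a real random variable $X$. Then
\[
\Var[FG]\ge\E[G^2]\Var[F],\qquad \Cov[FG,G]\ge\E[F]\Var[G].
\]
The second inequality is strict if $F$ is strictly increasing, $G>0$ and $\Var[G]>0$.
\end{lemma}

From here on, moments are taken over a uniform index $i$, with $w_i,\alpha_i,\beta_i$ as in \eqref{eq:ab}. The following is their Theorem~4.

\begin{theorem}\label{thm:var}
If $\beta_i$ is a nondecreasing function of $p_i$, then
\[
\Var[w_ip_i]-\Var[w_i]\E[p_i^2]\ge
2\big(\Cov[\alpha_i,\beta_i]\E[p_i^2]-\Cov[\alpha_ip_i,\beta_ip_i]\big).
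\]
\end{theorem}

\subsubsection{OOD Responses}

The second half of Lemma~\ref{lem} gives their Theorem~7, which they use to discuss out-of-distribution (OOD) responses. The uniform policy must be excluded, because both sides are then equal.

\begin{theorem}\label{thm:ood}
If $\alpha_i$ and $\beta_i$ are independent and the policy is not uniform, then $\sum_jw_jp_j^2<\E[p_i]\sum_jw_jp_j$.
\end{theorem}

\section{Discussion and Limitation}

We have not proved Theorem~3 as printed, since Proposition~\ref{prop:counter} refutes it even after the misprint is repaired. Theorem~\ref{thm:main} assumes less about the shapes of $p$ and $q$ and identifies the type of each extremum of $wp$, but it adds a sign condition.

We also inherit the idealizations of the original model. Responses lie on a line, extrema refer to the real variable in \eqref{eq:w}, the reference policy is uniform, and the two losses are compared at the same weights $w$. Theorems~5 and~6 and the experiments of \citet{ma} are not treated here, and our counterexamples do not bear on their empirical findings.

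\section{Conclusion}

The comparison between DPO and a balanced loss under distribution shift comes down to the sign of $w'p+wp'$ at a stationary point of each factor. This gives a short proof that needs no decay rates. It also exposes the sign condition on $w$ that decides whether the comparison holds at the nearest extremum.

\section*{Impact Statement}

This is a theoretical study that simplifies and corrects an existing analysis. It introduces no new model, dataset or training method.

\appendix

\section{Discussion for the Centering Term}\label{app:center}

Take three classes of $k$ responses each. Give a response in the three classes probability $(1,2,3)/(6k)$ and reward $(-1,0,1)$, respectively. Compare every pair once, using the balanced loss $f=p_+-p_-$. Averaged over the labels,
\[
w_i=\sum_j\big(\sigma(r^*(y_i)-r^*(y_j))-\sigma(p_i-p_j)\big).
\]
By symmetry these weights are $(-M,0,M)$ on the three classes, with $M>0$, so $m=M/3$. In units of $M/(54k)$, the quantity $u_i-\sum_jp_ju_j$ equals
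\[
(-17,-11,13)\ \text{ for }u_i=p_i(w_i-m),\qquad
(-21,-12,15)\ \text{ for }u_i=p_iw_i.
\]
These vectors do not depend on $k$ and are not proportional. The discrepancy thus persists as $\max_ip_i\to0$, and it cannot be absorbed into $C$.

\section{Omitted Proofs}\label{app}

\paragraph{Theorem~\ref{thm:update} Proof}
\begin{proof}
Differentiating $\log p_i=s_i-\log\sum_je^{s_j}$ gives
\begin{equation}\label{eq:dp}
dp_i=p_i\Big(ds_i-\sum_jp_j\,ds_j\Big).
\end{equation}
Write $-d\mathcal L=\sum_iu_i\,ds_i$. Then $\Delta\theta=\eta\sum_ju_j\nabla_\theta s_j$, so Assumption~\ref{as:gram} gives $\Delta s_i=\gamma u_i+O(\eta^2)$, and \eqref{eq:dp} gives the formula for $\Delta p_i$.

It remains to read off $u$ from $-d\mathcal L=\sum_{\text{samples}}(1-\kappa)\,df$. For DPO, $df=ds_+-ds_-$, so $u_i=w_i$. For a balanced loss, $df=C(dp_+-dp_-)$, so
\[
-d\mathcal L=C\sum_iw_i\,dp_i=C\sum_ip_i(w_i-m)\,ds_i.
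\]
Holding the denominator constant replaces $dp_i$ by $p_i\,ds_i$ in this last line, which removes $m$.
\end{proof}

\paragraph{Theorem~\ref{thm:main} Proof}
\begin{proof}
(a) For $c>0$, the map $t\mapsto t/(t+c)$ has positive derivative. So \eqref{eq:w} gives $w'=bq'-ap'$ with positive functions $a$ and $b$. On $[\mu_p,\mu_q]$ we have $p'\le0\le q'$, and the two never vanish together. Hence $w'>0$ there.

(b) Let $z$ maximize $w$ on $[\mu_p,y^*]$. Then $w(z)>0$ by hypothesis, and $z>\mu_p$ by (a). Also $w'(z)=0$, because $z$ is either an interior point or the local extremum $y^*$. Therefore
\[
(wp)'(\mu_p)=w'(\mu_p)\,p(\mu_p)>0,\qquad (wp)'(z)=w(z)\,p'(z)<0.
\]
So the maximum of $wp$ on $[\mu_p,z]$ is attained in the interior.

(c) Let $z$ minimize $w$ on $[y^*,\mu_p]$. In the same way, $w(z)<0$, $z<\mu_p$ and $w'(z)=0$. Now $p'(z)>0$, so both displayed inequalities still hold. So the minimum of $wp$ on $[z,\mu_p]$ is attained in the interior.
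\end{proof}

\paragraph{Corollary~\ref{cor} Proof}
\begin{proof}
(i) The interval in (b) contains $\mu_q$, and the interval in (c) contains $\mu_p$. By (a), $w(\mu_p)<w(\mu_q)$, so at least one of the two inequalities holds.

(ii) The contributions of a pair to its two members cancel, so $\sum_iw_i=0$. By (a), $w$ is not constant on $\A$. It therefore takes both signs, so a global maximum is positive and a global minimum is negative.

(iii) Let $h(y)=\sum_{j=1}^{99}p(y)/(p(y)+p(j))$, and let $t(y)$ be the term of \eqref{eq:w} for the response $0$. Since $q(y)\propto p(100-y)$ and $\mu_p+\mu_q=100$,
\[
w(\mu_q)=D+t(\mu_q),\qquad w(\mu_p)=-D+t(\mu_p),\qquad D=h(\mu_p)-h(\mu_q).
\]
Put $d=\mu_q-\mu_p\ge4$. Every term of $D$ is positive, and the term $j=\mu_p$ equals $\frac12-\sigma(-d^2/200)>0.019$. Finally,
\[
t(\mu_q)=\sigma\Big(\frac{\mu_q^2}{200}\Big)-\sigma\Big(\frac{\mu_p^2-d^2}{200}\Big)>0,\qquad
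t(\mu_p)<1-\sigma\Big(\frac{\mu_p^2}{200}\Big)<e^{-4.5}<0.012.\qedhere
\]
\end{proof}

\paragraph{Proposition~\ref{prop:sharp} Proof}
\begin{proof}
A continuous function on an interval with no interior local extremum is strictly monotone. Since $w'(\mu_p)>0$, the function $w$ is strictly increasing on the interval in question.

If $y^*>\mu_q$, then on this interval $-w$ is nonnegative and strictly decreasing, and $p$ is positive and decreasing. So $-wp$ is strictly decreasing. If $y^*<\mu_p$, then $w$ is nonnegative and strictly increasing, and $p$ is positive and increasing. So $wp$ is strictly increasing.
\end{proof}

\paragraph{Proposition~\ref{prop:counter} Proof}
\begin{proof}
Here $\mu_p=0$ and $\mu_q=1/N$, and both logarithmic derivatives are strictly decreasing. For fixed $K$, convergence of Riemann sums shows that $w/|\A|$ and its derivative converge uniformly on $[0,1]$ to $W$ and $W'$ as $N\to\infty$, where
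\[
W(y)=\int_0^1\big(\sigma(t^2-y^2)-\sigma(Kt^4-Ky^4)\big)\,dt.
\]
As $K\to\infty$, $W(0)\to\int_0^1\sigma(t^2)\,dt-1<0$. Fix $K$ with $W(0)<0$. Since
\[
W'(y)=-2y\int_0^1\sigma'(t^2)\,dt+O(y^3),
\]
we can fix $c\in(0,1)$ such that $W<0$ on $[0,c]$ and $W'(c)<0$. For all large $N$, it follows that $\mu_q<c$, that $w<0$ on $[0,c]$, and that $w'(c)<0$.

By Theorem~\ref{thm:main}(a), $w'>0$ on $[0,\mu_q]$, so $w$ has a local maximum in $(\mu_q,c)$. Being analytic and nonconstant, $w$ has finitely many critical points in $[0,c]$. It therefore has a first local extremum $y^*$ in $[0,c]$, and $y^*>\mu_q$. By Proposition~\ref{prop:sharp}, $wp$ has no local extremum in $(\mu_p,y^*)$.

Now take $\tilde p(y)\propto q(-y)$ and $\tilde q(y)=p(-y)$, with modes $-1/N<0$. Since $\A=-\A$, the new weight is $\tilde w(y)=-w(-y)$. It is positive on $[-y^*,-1/N]$, and $-y^*$ is its only local extremum there. By Proposition~\ref{prop:sharp}, $\tilde w\tilde p$ has no local extremum in $(-y^*,-1/N)$.
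\end{proof}

\paragraph{Lemma~\ref{lem} Proof}
\begin{proof}
Let a bar denote evaluation at an independent copy $\bar X$ of $X$, and write $(t)_+=\max(t,0)$. Chebyshev's inequality states that $\E[UV]\ge\E[U]\E[V]$ for bounded nondecreasing functions $U,V$ of $X$. It follows by taking the expectation of $(U-\bar U)(V-\bar V)\ge0$.

On the event $X>\bar X$, the difference $FG-\bar F\bar G$ is at least each of the nonnegative numbers $G(F-\bar F)$ and $F(G-\bar G)$. Using this, and then Chebyshev's inequality conditionally on $\bar X$, we get
\begin{align*}
\Var[FG]&=\E\big[(FG-\bar F\bar G)_+^2\big]
\ge\E\big[G^2(F-\bar F)_+^2\big]\ge\E[G^2]\Var[F],\\
\Cov[FG,G]&=\E\big[(FG-\bar F\bar G)(G-\bar G)_+\big]
\ge\E\big[F(G-\bar G)_+^2\big]\ge\E[F]\Var[G].
\end{align*}
The slack in the first inequality of the second line is $\E[\bar G(F-\bar F)(G-\bar G)_+]$, which is positive under the additional hypotheses.
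\end{proof}

\paragraph{Theorem~\ref{thm:var} Proof}
\begin{proof}
The quantity $\alpha_i=\sum_jp_i/(p_i+p_j)-\frac12$ is positive and is a strictly increasing function of $p_i$. Apply Lemma~\ref{lem} with $X=G=p_i$, once with $F=\alpha_i$ and once with $F=\beta_i$:
\begin{align*}
\Var[w_ip_i]+2\Cov[\alpha_ip_i,\beta_ip_i]
&=\Var[\alpha_ip_i]+\Var[\beta_ip_i]\\
&\ge(\Var[\alpha_i]+\Var[\beta_i])\E[p_i^2]\\
&=(\Var[w_i]+2\Cov[\alpha_i,\beta_i])\E[p_i^2].\qedhere
\end{align*}
\end{proof}

\paragraph{Theorem~\ref{thm:ood} Proof}
\begin{proof}
The claim is that $\Cov[w_ip_i,p_i]<0$. Since $\alpha_i$ is a strictly increasing function of $p_i$, the variable $\beta_i$ is independent of $p_i$. Summing over pairs gives $\E[\alpha_i]=\E[\beta_i]=(n-1)/2$. The strict case of Lemma~\ref{lem} now yields
\[
\Cov[\beta_ip_i,p_i]=\E[\beta_i]\Var[p_i]=\E[\alpha_i]\Var[p_i]<\Cov[\alpha_ip_i,p_i].\qedhere
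\]
\end{proof}

\end{document}
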